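# A tight lower bound on the error of the lexicographically optimal completion under lognormal judgement errors

Claude

*Autonomous unpublished manuscript*

> "*Le mieux est l'ennemi du bien.*"
>
> (Voltaire: *La Bégueule*)

### Abstract

The lexicographically optimal completion of an incomplete pairwise comparison matrix is unique whenever the graph of known comparisons is connected. We determine how accurate it can be for a large number $n$ of alternatives. The known entries have independent lognormal errors with parameter $\sigma$, the weights are the row geometric means of the completed matrix, and accuracy is measured by the largest logarithmic error of a weight ratio. Suppose that a share $p\le 1-\varepsilon$ of the comparisons is known. For every connected graph fixed in advance, the error is at least $c(\varepsilon)\,\sigma\,(p+\log(1/p)/\sqrt{\log n})$ with probability tending to one. Suitable graphs attain this order for every $p$. Hence the best possible order is $\sigma\log\log n/\sqrt{\log n}$, and the error does not vanish if $p\in(0,1)$ is fixed. For a random graph of fixed density $p\in(0,1)$, it converges to $\sigma p(1-p)/\sqrt{2\pi}$, while a single weight is asymptotically normal at the rate $n^{-1/6}(\log n)^{-2/3}$. On the same data, logarithmic least squares has error $O(\sigma\sqrt{\log n/n})$.

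**MSC class:** 62J15, 90B50, 91B08

**JEL classification number:** C13, C44

## 1 Introduction

#### Incomplete pairwise comparisons

When some comparisons are unavailable, priorities are usually obtained in two steps: the matrix is completed, and a weighting method is applied. The two classical completions minimise the dominant eigenvalue and the logarithmic least squares objective, respectively (Bozóki et al., 2010). Ágoston and Csató (2024) have introduced a third one, which sorts the inconsistencies of the triads in non-increasing order and minimises this list lexicographically. They prove that the solution is unique exactly when the known comparisons form a connected graph. They also solve the problem directly if no two missing entries share a row, and compare the result with the eigenvalue completion on small matrices.

#### Earlier results

Minimising the inconsistency of the worst triad is a linear programming problem (Bozóki et al., 2011). If the graph is chordal, this inconsistency need not exceed that of the known triads (Furtado and Johnson, 2025). Csató (2024) shows that the lexicographic completion, unlike the two classical ones, avoids ordinal violations for matrices generated by directed acyclic graphs. Csató and Bozóki (2026) survey the field.

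Another line of research treats judgements as noisy observations of true weights. Its standard model has lognormal errors (de Jong, 1984; Crawford and Williams, 1985). The accuracy of least squares is well understood as a function of the graph (Shah et al., 2016; Singh et al., 2024), and the choice of a good graph has been studied, too (Szádoczki et al., 2022). We are not aware of any corresponding result for the lexicographic completion.

#### Motivation and the main contributions

Connectedness ensures that the lexicographic completion gives one answer. One might hope that a stronger condition on the graph makes this answer about as accurate as that of least squares. We show that no such condition exists under lognormal errors if a non-vanishing share of the comparisons is missing.

Let $p$ be the share of known comparisons, and let
$$
\rho(n,p)=p+\frac{\log(1/p)}{\sqrt{\log n}} .
$$
The following statements concern lognormal errors, row geometric mean weights and the largest logarithmic error of a weight ratio. They are asymptotic as $n\to\infty$.

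1. If $p\le1-\varepsilon$, then *every* connected graph fixed in advance gives an error of at least $c(\varepsilon)\sigma\rho(n,p)$ (Theorem 1).
2. For every $p$, some graph gives an error of $O(\sigma\rho(n,p))$ (Theorem 2).
3. For a random graph of fixed density $p\in(0,1)$, we find the exact limit of the error and the limit distribution of a single weight (Theorem 3).

The function $\rho$ is not monotonic in $p$. For large $n$, a random graph of density $1/\sqrt{\log n}$ leads to a smaller error than any graph that contains half of all comparisons.

#### Relation to known techniques

A single missing entry is completed by the midrange of the logarithms of its indirect estimates. The slow convergence of the midrange of a normal sample is classical (see Gumbel, 1944). It does not explain our results, since that midrange does converge, and a weight averages many entries. In addition, the missing entries interact through all levels of the optimisation.

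We control this interaction by a deterministic inequality (Lemma 1). Its proof starts from a balancedness condition like the one of Kohlberg (1971) for the nucleolus, and uses the standard topological device of gluing triangles into a surface. The variance in Theorem 3 is closely related to the probability that two correlated normal samples have their maxima at the same index, which appears in the analysis of graph colouring algorithms (de Klerk et al., 2004).

#### Practical relevance

The results concern large matrices, such as those that arise in sports, and they do not rank the methods for any given small $n$. They show that the ordinal advantage of the lexicographic completion has a statistical price, which a careful schedule of comparisons cannot remove.

#### Structure

Section 2 describes the model, and Section 3 bounds the completed entries by paths of known comparisons. The lower bound is proved in Section 4 and matched in Section 5. Section 6 derives the exact limits, and Section 7 concludes.

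## 2 Preliminaries

**Definition 2.1.** *Incomplete pairwise comparison matrix*: Let $G$ be a connected graph on the alternatives $1,\dots,n$. An incomplete pairwise comparison matrix with graph $G$ specifies $a_{ii}=1$ and positive numbers $a_{ij}=1/a_{ji}$ for the edges of $G$. The other pairs are *missing*. A *completion* is a positive matrix $[b_{ij}]$ with $b_{ij}=1/b_{ji}$ that agrees with the specified entries.

**Definition 2.2.** *Lexicographically optimal completion*: The inconsistency of the triad $\{i,j,k\}$ is the larger of $b_{ij}b_{jk}b_{ki}$ and its reciprocal. A completion is lexicographically optimal if its non-increasing list of triad inconsistencies is lexicographically minimal.

Since $G$ is connected, there is exactly one such completion (Ágoston and Csató, 2024, Theorem 1).

**Definition 2.3.** *Lognormal model*: There are true weights $w_i^*>0$ with product one and a parameter $\sigma>0$ such that $a_{ij}=(w_i^*/w_j^*)\exp(\sigma e_{ij})$ on the edges. The errors $e_{ij}$ with $i<j$ are independent standard normal variables, and $e_{ji}=-e_{ij}$. The graph is fixed before the errors are drawn.

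**Definition 2.4.** *Error of the weights*: Let $w_i=\prod_j b_{ij}^{1/n}$, where $[b_{ij}]$ is the lexicographically optimal completion. The error of the weights is
$$
\operatorname{Err}=\max_{i,k}\ \log\frac{w_i/w_k}{w_i^*/w_k^*}.
$$

Write $b_{ij}=(w_i^*/w_j^*)\exp(\sigma x_{ij})$ and $t_{ijk}=x_{ij}+x_{jk}+x_{ki}$. The inconsistency of a triad is $\exp(\sigma|t_{ijk}|)$. Thus $x$ is the skew-symmetric extension of $e$ that minimises the sorted list of the $|t_{ijk}|$ lexicographically, and
$$
\log(w_i/w_i^*)=\sigma\xi_i,\qquad \operatorname{Err}=\sigma\max_{i,k}(\xi_i-\xi_k),\qquad\text{where }\ \xi_i=\frac1n\sum_jx_{ij}.
$$

An *arc* is an ordered pair of adjacent vertices. We use the following notation:

- $L=\log n$, and $p$ is the *density* of $G$, that is, its number of edges divided by $\binom n2$;
- $\nu^2=pn(n-1)$ is the number of arcs, so $\sqrt n\le\nu\le n\sqrt p$;
- $d_i$ is the degree of $i$, and $d_{ij}$ is the number of common neighbours of $i$ and $j$;
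- $N_i$ consists of $i$ and its neighbours, and $\Delta_{ij}$ is the symmetric difference of $N_i$ and $N_j$.

Paths and cycles are simple and directed. For a path or cycle $P$ in $G$, let $|P|$ be its number of arcs and $e(P)$ the sum of their errors. The squared eigenvalues of the adjacency matrix add up to $\nu^2$, so there are at most $\nu^a$ closed walks with $a\ge2$ arcs. In particular,
$$
\sum_{(i,k)\text{ arc}}d_{ik}\le\nu^3. \tag{1}
$$

We consider sequences of graphs with $n\to\infty$, where $p$ may depend on $n$. An event holds *with high probability* (whp) if its probability tends to one. Implied constants are absolute, except in Section 6, where they may depend on $p$.

**Definition 2.5.** *Balanced graphs*: A sequence of graphs is balanced if $d_i\sim pn$ and $d_{ij}\sim p^2n$ uniformly in $i\ne j$.

If $p\ge n^{-0.04}$, a uniformly random graph of density $p$ is balanced whp. This follows from Chernoff's inequality for the binomial random graph, after conditioning on the number of edges.

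Let $Z$ be standard normal with distribution function $\Phi=1-\bar\Phi$, and write $y^\pm=\max\{\pm y,0\}$. For $u\ge1$,
$$
\bar\Phi(u)\asymp\frac{\exp(-u^2/2)}u,\qquad \mathbb E(Z-u)^+\le\frac{\bar\Phi(u)}u\le\exp(-u^2/2). \tag{2}
$$
If $S$ is a sum of independent variables with values in $[0,b]$, then $\mathbb E\exp(S/b)\le\exp(2\,\mathbb ES/b)$, so
$$
\mathbb P(S>2\,\mathbb ES+3bL)\le n^{-3}. \tag{3}
$$

*Remark 1.* The logarithmic least squares weights are the row geometric means of the corresponding completion. By the Gauss–Markov theorem, they estimate $\log(w_i^*/w_k^*)$ with variance at most $2\sigma^2/d_{ik}$, which is the variance of the mean of the $d_{ik}$ indirect comparisons. By a union bound, their error on balanced graphs is $O(\sigma p^{-1}\sqrt{L/n})$ whp.

## 3 A path inequality for the completed entries

For a missing pair $(i,j)$, define
$$
\lambda_{ij}=\max_k|t_{ijk}|,\qquad M_{ij}=\max_k\,(e_{ik}+e_{kj}),\qquad W_{ij}(t)=\max_P\,\bigl[e(P)-(|P|-2)t\bigr].
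$$
We call $\lambda_{ij}$ the *level* of the pair. The second maximum is over the common neighbours, and is $-\infty$ if there are none. The third is over the paths from $i$ to $j$.

**Example 1.** If only the pair $\{i,j\}$ is missing, then $x_{ij}=(M_{ij}-M_{ji})/2$ (see Ágoston and Csató, 2024, Section 5). Suppose that the indirect errors $e_{iv}+e_{vj}$ with $v\ne k$ range from $-s$ to $s$, while $e_{ik}=s$ and $|e_{kj}|\le s$. Then $x_{ij}=e_{kj}^+/2$, which is never negative.

The largest of $n$ indirect errors is close to $2\sqrt L$, and so is the largest of $n^2$ direct errors. The example therefore suggests that one bad judgement biases many entries of its row in the same direction. To prove this, we need a bound that remains valid when the missing entries interact.

**Lemma 1.** *Let $t>0$, and suppose that $e(C)<t|C|$ for every cycle $C$ of $G$. Then every missing pair with $\lambda_{ij}\ge t$ satisfies*
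$$
x_{ij}+\lambda_{ij}\le W_{ij}(t).
$$

*Proof.* Give the arc $(u,v)$ the length $t-e_{uv}$. Every non-trivial closed walk has a positive length. Hence the shortest walk from $u$ to $v\neq u$ is a path. Denote its length by $D(u,v)$, so that $W_{uv}(t)=2t-D(u,v)$.

We use induction from the highest level downwards. Put $\lambda=\lambda_{ij}$. Call the missing pairs of level $\lambda$ *free*. Call the known pairs and the missing pairs of higher level *fixed*. Every fixed pair satisfies
$$
x_{uv}\le t-D(u,v), \tag{4}
$$
by the definition of $D$ if it is known, and by the induction hypothesis otherwise.

I. *A balanced family of triads.* Let $\mathcal T$ be the set of cyclically oriented triads that have $t_{uvw}=\lambda$ and contain a free pair. All their sides are free or fixed, and one of them contains $\{i,j\}$.

No change in the free entries can decrease one of these triad sums without increasing another. Indeed, a small change of this kind would not affect the triads with $|t_{uvw}|>\lambda$, would keep those with $|t_{uvw}|<\lambda$ below $\lambda$, and would reduce the number of triads at $\lambda$. This contradicts optimality.

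The theorem of Stiemke (1915) states that if no vector $v$ satisfies $Av\le0$ and $Av\ne0$, then $y^\top A=0$ for a strictly positive $y$. For an integer matrix $A$, the vector $y$ can be chosen integral. Hence we can take a positive number of copies of each triad in $\mathcal T$ such that every free pair is traversed equally often in the two directions.

II. *The triads form polygons.* Regard the copies as disjoint oriented triangles. Match the oppositely directed copies of each free pair and glue them. The result is a compact oriented surface whose boundary consists of the fixed sides. Take a component that contains a copy of $\{i,j\}$. Suppose that it has $T$ triangles, $B$ boundary sides and $I$ interior vertices. Its Euler characteristic is
$$
\chi=(I+B)-\frac{3T+B}2+T=I+\frac{B-T}2 .
$$
The glued sides cancel when the triad sums are added, so $T\lambda$ is the sum of $x$ along the boundary. In particular, $B>0$. The sum of $D$ along each boundary circle is the length of a non-trivial closed walk in $G$, hence it is positive. Now (4) gives $T\lambda<Bt\le B\lambda$, and therefore $\chi>I$.

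A connected surface with a non-empty boundary has $\chi\le1$. Consequently, $I=0$ and $B=T+2$. The $T$ triangles are then joined by only $T-1$ gluings, so they form a triangulated polygon.

III. *Cutting the polygon.* The copy of $\{i,j\}$ is a diagonal. It cuts off a polygon whose boundary leads from $i$ to $j$ along $a\ge2$ fixed sides and returns along $(j,i)$. Adding its $a-1$ triad sums and using (4), we get
$$
(a-1)\lambda\le at-D(i,j)-x_{ij}.
$$
Since $\lambda\ge t$, this implies $x_{ij}+\lambda\le2t-D(i,j)$. ∎

The triads through the common neighbours give $\lambda_{ij}\ge M_{ij}-x_{ij}$ and $\lambda_{ij}\ge M_{ji}+x_{ij}$. Thus $\lambda_{ij}\ge\min\{M_{ij},M_{ji}\}$. Under the cycle condition of Lemma 1, it follows that
$$
\min\{M_{ij},M_{ji}\}\ge t\quad\Longrightarrow\quad x_{ij}\le\frac{W_{ij}(t)-M_{ji}}2 . \tag{5}
$$

Long paths contribute little if the errors are random. Put
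$$
t_0=1.9\sqrt{\log\nu},\qquad R_{ij}=\sum_{|P|\ge3}\bigl(e(P)-(|P|-1)t_0\bigr)^+,
$$
where $P$ runs over paths from $i$ to $j$. Then
$$
W_{ij}(t_0)\le\max\{M_{ij},t_0\}+R_{ij}. \tag{6}
$$

**Lemma 2.** *In the lognormal model, whp the cycle condition of Lemma 1 holds for all $t\ge t_0$. Furthermore, $\mathbb ER_{ij}=\mathbb ER_{ji}=O\bigl(\nu^{-0.4}(1+d_j/\nu)\bigr)$.*

*Proof.* The expected number of cycles with $e(C)\ge t_0|C|$ is at most
$$
\sum_{a\ge3}\nu^a\exp(-at_0^2/2)=\sum_{a\ge3}\nu^{-0.805a}\to0.
$$
A path from $i$ to $j$ with $a$ arcs has $a-1$ inner vertices. Group them into consecutive pairs, each of which is an arc, and possibly one remaining neighbour of $j$. This shows that there are at most $\nu^{a-1}(1+d_j/\nu)$ such paths. By (2), each of them contributes at most
$$
\sqrt a\,\nu^{-1.805(a-1)^2/a}\le\sqrt a\,\nu^{-1.2(a-1)}
$$
to $\mathbb ER_{ij}$ if $a\ge3$. Summing over $a$ completes the proof. ∎

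## 4 A lower bound for every connected graph

We first measure the effect of one large error. Let $\theta(u)=\sqrt{2(\log(u/L))^+}$, with $\theta(0)=0$. Fix a set $F$ of arcs. For each missing pair $f$, put
$$
\tau=\theta(|F|),\qquad s_f=\max\{t_0,\theta(d_f^2)\},\qquad y_f=\tau-s_f .
$$
Here $\tau$ approximates the largest error in $F$, and $s_f$ is a typical upper bound for $M_f$. With $\eta=L^{-1/4}$, define
$$
\varphi(y,z)=\begin{cases}(y-z)/2&\text{if }y>1,\\ \max\{(y-z)/2,\,-z-\eta\}&\text{if }y\le1,\end{cases}
\qquad\beta(y)=\mathbb E\varphi(y,Z).
$$
For an arc $(i,k)$, let $S_{ik}$ be the sum over $j\ne i,k$ of the following terms:

- $0$ if both $\{i,j\}$ and $\{k,j\}$ are known;
- $\beta(y_f)$ if exactly one of them, $f$, is missing, that is, if $j\in\Delta_{ik}$;
- $(y_{ij}+y_{kj})/3$ if both are missing.

The number $S_{ik}$ depends only on $G$ and $F$.

**Lemma 3.** *If $|F|\ge\nu^{1.9}$, then whp*
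$$
\frac{\operatorname{Err}}\sigma\ge\min_{(i,k)\in F}\frac{S_{ik}}n-\sqrt{\frac{\log L}L}.
$$

*Proof.* I. *Preparations.* The numbers $\tau$, $s_f$ and $\tau-t_0$ are all positive and of order $\sqrt L$. Put $Q_f=(M_f-s_f)^++R_f$. By (6), $W_f(t_0)\le s_f+Q_f$.

By (2), the quantity $d_f\bar\Phi(s_f/\sqrt2)$ is $O(1)$, and it is of order one if $s_f>t_0$. The first fact and (2) give
$$
\mathbb E(M_f-s_f)^+\le d_f\,\mathbb E(\sqrt2Z-s_f)^+=O(L^{-1/2}).
$$
If $y_f\le1$, then $s_f-\eta>t_0$, and the second fact gives
$$
\mathbb P(M_f<s_f-\eta)\le\exp\bigl(-c\exp(s_f\eta/2)\bigr)\le n^{-3}
$$
for some $c>0$ and large $n$. Hence whp the cycle condition holds with $t_0$, and $\lambda_f\ge s_f-\eta>t_0$ for all missing pairs with $y_f\le1$. We assume this in Step II.

II. *One large error.* Suppose that $(i,k)\in F$ and $e_{ik}\ge\tau$. For $j\ne i,k$, write $T_j=e_{ik}+x_{kj}+x_{ji}$, so that $x_{ij}-x_{kj}=e_{ik}-T_j$. If $f\in\{(k,j),(j,i)\}$ is missing, then $\lambda_f\ge T_j$. By Lemma 1,
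$$
T_j\ge t_0\quad\Longrightarrow\quad x_f\le s_f+Q_f-T_j. \tag{7}
$$
There are three cases.

- Both pairs are known. Then $x_{ij}-x_{kj}=e_{ij}-e_{kj}$.

- Both pairs are missing. Then $3T_j\le e_{ik}+s_{kj}+s_{ji}+Q_{kj}+Q_{ji}$. This follows from (7) if $T_j\ge t_0$, and it is obvious otherwise. Therefore,
$$
x_{ij}-x_{kj}\ge(y_{ij}+y_{kj})/3-Q_{kj}-Q_{ji}.
$$

- Exactly one pair $f\in\{(k,j),(j,i)\}$ is missing, and the other has error $z_j$. Distinguishing $T_j\ge t_0$ and $T_j<t_0$ again, we get
$$
2T_j\le e_{ik}+z_j+s_f+Q_f+(t_0-\tau-z_j)^+ .
$$
If $y_f\le1$, Lemma 1 and Step I also give $x_f\le Q_f+\eta$. Since $x_{ij}-x_{kj}=e_{ik}-T_j=-z_j-x_f$, we obtain
$$
x_{ij}-x_{kj}\ge\varphi(y_f,z_j)-Q_f-(t_0-\tau-z_j)^+ .
$$

The main terms $e_{ij}-e_{kj}$, $(y_{ij}+y_{kj})/3$ and $\varphi(y_f,z_j)$ are independent for different $j$. They have bounded variances, and their expectations add up to $S_{ik}$. Let $U_{ik}$ be the absolute deviation of their sum from $S_{ik}$, plus all the subtracted terms $Q_f$ and $(t_0-\tau-z_j)^+$. The indices $j=i$ and $j=k$ contribute $2e_{ik}>0$ to $n(\xi_i-\xi_k)$, so
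$$
n(\xi_i-\xi_k)\ge S_{ik}-U_{ik}. \tag{8}
$$

III. *Choice of the arc.* The variable $U_{ik}$ is defined for every realisation of the errors. Step I, Lemma 2 and $\sum_jd_j/\nu=\nu\le n$ imply $\mathbb EU_{ik}=O(n/\sqrt L)$.

A path that starts at $k$ or ends at $i$ cannot contain the arc $(i,k)$, although it may contain $(k,i)$. Hence $U_{ik}$ is a non-increasing function of $e_{ik}$. Given all other errors, the two events below are therefore negatively correlated, and Markov's inequality yields
$$
\mathbb P\Bigl(e_{ik}\ge\tau,\ U_{ik}>n\sqrt{(\log L)/L}\Bigr)\le\bar\Phi(\tau)\cdot O\bigl((\log L)^{-1/2}\bigr).
$$
The number of arcs in $F$ with $e_{ik}\ge\tau$ has mean $\mu=|F|\bar\Phi(\tau)\asymp\sqrt L$ and variance at most $\mu$. So whp there are at least $\mu/2$ of them, while fewer than $\mu/2$ of them have $U_{ik}>n\sqrt{(\log L)/L}$. Apply (8) to one of the others. ∎

Note that
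$$
\beta(y)=\frac y2+\frac12\,\mathbb E(Z-y-2\eta)^+\qquad\text{for }y\le1. \tag{9}
$$
Put $c_0=\mathbb E(Z-3)^+/2\in(0,1/4)$. Then $\beta(y)\ge c_0+y^+/4-y^-/2$ for every $y$. Consequently,
$$
S_{ik}\ge c_0|\Delta_{ik}|+\sum_f\Bigl(\frac{y_f^+}4-\frac{y_f^-}2\Bigr), \tag{10}
$$
where the sum is over the at most $2n$ missing pairs that contain $i$ or $k$. A large error is thus harmful if its endpoints have different neighbourhoods, or if many missing pairs at its endpoints have few common neighbours. No graph can avoid both effects.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there exists $c(\varepsilon)>0$ with the following property. In the lognormal model, every sequence of connected graphs with density $p\le1-\varepsilon$ satisfies whp*
$$
\operatorname{Err}\ge c(\varepsilon)\,\sigma\left(p+\frac{\log(1/p)}{\sqrt{\log n}}\right).
$$

*Proof.* Let $K\ge1$ be a large constant that depends only on $\varepsilon$. By splitting the sequence, we can treat two ranges of $p$ separately.

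I. *The range $p<K(\log L)/\sqrt L$.* For large $n$, we have $\log(1/p)\ge(\log L)/4$. Hence $p\le4K\log(1/p)/\sqrt L$, and it suffices to prove a bound of order $\log(1/p)/\sqrt L$.

Let $F$ be the set of arcs with $d_{ik}\le2\nu$. By (1), $|F|\ge\nu^2/2$, so $\tau^2-t_0^2\ge L/10$ for large $n$. Fix $(i,k)\in F$. If a missing pair $f$ joins $j$ to $i$ or $k$, then $d_f\le d_j$, and thus
$$
\tau^2-s_f^2\ge\min\Bigl\{\frac L{10},\ 2\log\frac{\nu^2}{2d_j^2}\Bigr\}. \tag{11}
$$
Since $\tau+s_f\asymp\sqrt L$, this gives $y_f^-=O\bigl(d_j/(\nu\sqrt L)\bigr)$. The negative terms in (10) add up to $O(n/\sqrt L)$.

At most $np^{1/4}$ vertices have a degree above $\nu p^{1/4}$, and at most $2n\sqrt p$ vertices are adjacent to both $i$ and $k$. Hence at least $n/2$ vertices $j$ have $d_j\le\nu p^{1/4}$ and form a missing pair $f$ with $i$ or $k$. For these pairs, (11) and $1/p\le n$ give $\tau^2-s_f^2\ge\log(1/p)/10$. As $\tau+s_f\le4\sqrt L$, (10) yields
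$$
\frac{S_{ik}}n\ge\frac{\log(1/p)}{320\sqrt L}-O(L^{-1/2}).
$$
Lemma 3 gives the claim because $\sqrt{\log L}=o(\log(1/p))$.

II. *The range $p\ge K(\log L)/\sqrt L$.* Now $\log(1/p)/\sqrt L\le p$, so it suffices to prove a bound of order $p$. Put
$$
\gamma=\frac{\varepsilon p}{50},\qquad\delta=\frac{c_0\gamma}2,\qquad d^*=n\exp(-\delta\sqrt L).
$$
By the choice of $K$, we can ensure that $\delta$ exceeds any prescribed multiple of $(\log L)/\sqrt L$. For large $n$, we then have $\gamma\ge1/L$ and $n^{1-o(1)}\le d^*\le\gamma n$. Moreover,
$$
1.8\sqrt L\le t_0\le s_f\le\theta(n^2)\le2\sqrt L .
$$
Call an edge $\{u,v\}$ *long* if $|\Delta_{uv}|\ge\gamma n$, and *short* otherwise. Call a vertex *exceptional* if it lies on more than $d^*/2$ long edges, and *ordinary* otherwise.

*Case (a): at least $\gamma n$ vertices are exceptional.* Let $F$ be the set of long arcs. Then $|F|\ge\gamma nd^*/2\ge\nu^{1.9}$, and
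$$
\theta(n^2)^2-\tau^2\le2\delta\sqrt L+O(\log L).
$$
Dividing by $\theta(n^2)+\tau\ge3.6\sqrt L$, we get $y_f\ge-\delta$ for all $f$. By (10), $S_{ik}\ge c_0\gamma n-\delta n=\delta n$ on $F$.

*Case (b): fewer than $\gamma n$ vertices are exceptional.* By (1), the mean of $d_{ik}$ over the arcs is at most $\nu\le(1-\varepsilon/2)n$. By Markov's inequality, at least $\varepsilon\nu^2/4\ge12\gamma n^2$ arcs satisfy $d_{ik}\le(1-\varepsilon/4)n$. Delete from them:

- the arcs $(i,k)$ where $i$ is exceptional, at most $\gamma n^2$ in number;
- the remaining long arcs, at most $nd^*/2\le\gamma n^2$ in number;
- the arcs with $d_i<5\gamma n$, at most $5\gamma n^2$ in number.

Let $F$ be the set of the other arcs. Then $|F|\ge5\gamma n^2\ge\nu^{1.9}$, and $y_f\ge\tau-\theta(n^2)\ge-O((\log L)/\sqrt L)$ for all $f$.

Fix $(i,k)\in F$. Since this arc is short, $|N_i|\le(1-\varepsilon/4+\gamma)n+2$. Let $H$ be the set of vertices joined to $i$ by a short edge, so $|H|\ge4\gamma n$.

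Consider an ordinary vertex $j\notin N_i$ with $d_{ij}>d^*$. Some common neighbour is joined to both $i$ and $j$ by short edges. Hence $|\Delta_{ij}|<2\gamma n$, and $j$ is adjacent to at least half of $H$. On the other hand, each vertex of $H$ has fewer than $\gamma n$ neighbours outside $N_i$. By double counting, there are at most $2\gamma n$ such vertices $j$.

Therefore, at least $(\varepsilon/4-4\gamma)n-2\ge\varepsilon n/8$ vertices $j\notin N_i$ have $d_{ij}\le d^*$. For them,
$$
\tau^2-s_{ij}^2\ge2\log\frac{|F|}{(d^*)^2}\ge4\delta\sqrt L-O(\log L),
$$
so $y_{ij}\ge\delta-O((\log L)/\sqrt L)$. By (10),
$$
\frac{S_{ik}}n\ge\frac{\varepsilon\delta}{32}-O\Bigl(\frac{\log L}{\sqrt L}\Bigr)\ge\frac{\varepsilon\delta}{64}.
$$
In both cases, Lemma 3 gives $\operatorname{Err}\ge\sigma\varepsilon\delta/128$ whp, where $\delta=c_0\varepsilon p/100$. ∎

## 5 Graphs that attain the lower bound

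The path inequality also provides an upper bound.

**Proposition 1.** *Suppose that any two vertices have at least $d\ge n^{0.91}$ common neighbours, and that $|N_k\setminus N_i|\le bn$ for every arc $(i,k)$. In the lognormal model, whp*
$$
\frac{\operatorname{Err}}\sigma\le\frac b{\sqrt{2\pi}}+O\left(\frac{\log(n/d)+\log L}{\sqrt L}\right).
$$

*Proof.* Put $h=2\sqrt L$ and $t=\sqrt{4\log d-8\log L}$. For large $n$, we have $t\ge1.9\sqrt L\ge t_0$, and $h-t$ has the order of the last term in the statement. By (2), whp all errors are at most $h$ in absolute value. Since $d\,\bar\Phi(t/\sqrt2)\asymp L^{3/2}$, whp $M_{ij}\ge t$ for all missing pairs.

Call $(e(P)-(|P|-1)h)^+$ the *excess* of a path; it is at most $h$. For a missing pair, let $V_{ij}$ be the largest excess of a path from $i$ to $j$ with two or three arcs. Let $R'_{ij}$ be the sum of $(e(P)-(|P|-1)t)^+$ over the longer paths. Then $W_{ij}(t)\le2h-t+V_{ij}+R'_{ij}$, and (5) gives
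$$
x_{ij}\le h-t+\frac{V_{ij}+R'_{ij}}2. \tag{12}
$$
By (2),
$$
\mathbb E\sum_{i,j}R'_{ij}\le\sum_{a\ge4}\sqrt a\,n^{a+1-1.805(a-1)^2/a}=O(n^{0.94}),
$$
so this sum is at most $n^{0.95}$ whp. It remains to bound $\sum_jV_{ij}$ for all $i$ simultaneously.

Call an edge *heavy* if its error is at least $1.8\sqrt L$ in absolute value, and *light* otherwise. An edge is heavy with probability at most $n^{-1.62}$. Hence whp the heavy edges form a matching with at most $n^{0.4}$ edges. Their endpoints $j$ contribute at most $2hn^{0.4}$ to $\sum_jV_{ij}$. So we only need to consider paths whose last edge is light. They are of three types.

I. *Two arcs, the first one light.* Let $T(i)$ be the total excess of all paths $(i,v,j)$ whose first edge is light, whether or not $j$ is adjacent to $i$. Put $\psi_v=\mathbb E_Z(e_{iv}+Z-h)^+$ if $\{i,v\}$ is a light edge, and $\psi_v=0$ otherwise. These variables are independent and at most $n^{-0.02}$. Their total mean is at most $n\,\mathbb E(\sqrt2Z-h)^+=O(1/L)$. By (3), $\sum_v\psi_v=O(1/L)$ with probability at least $1-n^{-3}$.

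Now condition on the errors at $i$. Truncate each excess at $h$, which has no effect if all errors are at most $h$, and group the terms of $T(i)$ by the edge $\{v,j\}$. The groups are independent and at most $2h$, and their total mean is at most $n\sum_v\psi_v$. By (3), whp $T(i)=O(n/L)$ for every $i$.

II. *Three arcs, the first and the last one light.* If the excess is positive, all three errors are positive. Round them down to integers, and write these as $u_1\sqrt L$, $u_2\sqrt L$, $u_3\sqrt L$. There are $O(L^{3/2})$ possible vectors $u$, and they satisfy
$$
u\in[0,2]^3,\qquad u_1,u_3\le1.8,\qquad u_1+u_2+u_3\ge4-3/\sqrt L .
$$
Put $g(v)=(1-v^2/2)^+$. By (3), whp the following holds for every integer $v\sqrt L\in[0,h]$. At most $5Ln^{g(v)}$ arcs with an error of at least $v\sqrt L$ leave any vertex, and there are at most $5Ln^{2-v^2/2}$ such arcs altogether.

A path from $i$ can be specified either arc by arc, or by its middle and last arcs. Hence at most $(5L)^3n^{\omega(u)}$ paths from $i$ belong to $u$, where
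$$
\omega(u)=\min\{g(u_1)+g(u_2)+g(u_3),\ 2-u_2^2/2+g(u_3)\}.
$$
Suppose first that $u_1+u_2+u_3\ge4$. If exactly $r\ge1$ of the numbers $g(u_m)$ are positive, the corresponding coordinates add up to at least $2r-2$. Thus
$$
g(u_1)+g(u_2)+g(u_3)\le r-\frac{(2r-2)^2}{2r}\le1.
$$
The sum equals one only if $u$ is a permutation of $(0,2,2)$ or $(1,1,2)$. As $u_1,u_3\le1.8$, only $u=(1,2,1)$ remains, and there $\omega(u)=1/2$. So $\omega(u)<1$.

By compactness and continuity, there is an absolute $c>0$ such that $\omega(u)\le1-c$ for all admissible $u$ if $n$ is large. These paths contribute $n^{1-c+o(1)}$ at most.

III. *The first edge is heavy.* There is at most one heavy edge $\{i,k\}$ at $i$. The excess of a path $(i,k,v,j)$ is at most that of $(k,v,j)$, whose first edge is light. Such paths contribute at most $T(k)$.

The excess of $(i,k,j)$ is at most $e_{kj}^+$, where $j\in N_k\setminus N_i$. Since $\mathbb EZ^+=1/\sqrt{2\pi}$, Gaussian concentration shows that whp these terms add up to at most $bn/\sqrt{2\pi}+O(\sqrt{nL})$ for every arc $(i,k)$.

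Altogether, whp $\sum_jV_{ij}\le bn/\sqrt{2\pi}+O(n/L)$ for all $i$. The known errors of every row add up to $O(\sqrt{nL})$ whp. By (12),
$$
\max_i\xi_i\le\frac b{2\sqrt{2\pi}}+h-t+O(1/L).
$$
The same bound holds for $\max_i(-\xi_i)$, because $-e$ has the distribution of $e$ and its completion is $-x$. ∎

Observe that
$$
\rho(n,p)\ge\rho(n,L^{-1/2})=\frac{2+\log L}{2\sqrt L}\qquad\text{for all }p. \tag{13}
$$

**Theorem 2.** *For any prescribed numbers of edges between $n-1$ and $\binom n2$, there exist connected graphs for which $\operatorname{Err}=O(\sigma\rho(n,p))$ whp in the lognormal model. If $p\ge n^{-0.04}$, every balanced sequence has this property.*

*Proof.* If $p\ge n^{-0.04}$, take a balanced sequence. Apply Proposition 1 with $d=p^2n/2$ and $b=2p$, and use (13).

If $p<n^{-0.04}$, take any graph in which vertex 1 is adjacent to all others. Whp all errors are at most $h=2\sqrt L$ in absolute value. Filling the missing entries of $e$ with zeros gives $|t_{ijk}|\le3h$ for all triads, so the optimal completion satisfies this bound, too. The triads through vertex 1 then give $|x_{ij}|\le5h$. Hence $\operatorname{Err}\le20\sigma\sqrt L$, while $\rho(n,p)\ge0.04\sqrt L$. ∎

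Theorems 1 and 2, together with (13), determine the best achievable accuracy.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. In the lognormal model, the smallest order of $\operatorname{Err}$ that connected graphs of density $p\le1-\varepsilon$ achieve whp is $\sigma\rho(n,p)$. If the density can also be chosen in this range, the smallest order is $\sigma\log\log n/\sqrt{\log n}$. It is attained by random graphs with $p\sim1/\sqrt{\log n}$.*

## 6 The case of a fixed share of known comparisons

For balanced graphs of fixed density, the constants in the two bounds coincide. Since $\operatorname{Err}$ is determined by the worst rows, we also describe the weight of a given alternative.

**Theorem 3.** *Consider the lognormal model on a balanced sequence of graphs whose density converges to $p\in(0,1)$.*

*(a) $\operatorname{Err}$ converges in probability to $\sigma p(1-p)/\sqrt{2\pi}$.*

*(b) For any alternative $i$ chosen in advance, $n^{1/6}(\log n)^{2/3}\log(w_i/w_i^*)$ converges in distribution to a normal variable with mean zero and variance*
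$$
\kappa\,\sigma^2p^{1/3}(1-p)^2,\qquad\text{where }\ \kappa=\frac{3\sqrt3\,\Gamma(2/3)^2}{2^{8/3}\pi^{1/3}}\approx1.02 .
$$

*Proof.* (a) Proposition 1 with $b=p(1-p)+o(1)$ gives the upper bound. For the lower bound, let $F$ contain all arcs. Then $y_f\to0$ uniformly, so $\beta(y_f)\to1/(2\sqrt{2\pi})$ by (9). Since $|\Delta_{ik}|\sim2p(1-p)n$, Lemma 3 gives the claim.

(b) I. *Reduction to midranges.* As in the proof of Proposition 1, whp $M_{uv}\ge t_0$ for all missing pairs. Applying (5) and (6) to $(i,j)$ and $(j,i)$, we get
$$
\bigl|x_{ij}-(M_{ij}-M_{ji})/2\bigr|\le R_{ij}+R_{ji}.
$$
The known entries contribute $O_{\mathbb P}(n^{-1/2})$ to $\xi_i$. By Lemma 2,
$$
\xi_i=\frac1{2n}\sum_{j\notin N_i}(M_{ij}-M_{ji})+O_{\mathbb P}(n^{-0.4}).
$$
Condition on the errors $z_k=e_{ik}$ at $i$. The summands become independent, as they depend on disjoint sets of edges. They are 2-Lipschitz functions of standard normal variables, so their variances are at most 4. We may therefore replace them by their conditional means at a cost of $O_{\mathbb P}(n^{-1/2})$.

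II. *Linearisation.* Put $\Psi(v)=\Phi(v/\sqrt2)$. The hypercontractive inequality (Nelson, 1973) states that $\|\mathbb E[f(X)\mid Z]\|_r\le\|f(X)\|_{1+\varrho^2(r-1)}$ for $r\ge1$ if $X$ and $Z$ are jointly normal with correlation $\varrho$. With $\varrho^2=1/2$, it gives
$$
\|\bar\Phi(v-Z)\|_r\le(1-\Psi(v))^{2/(1+r)}. \tag{14}
$$
For fixed $\alpha,c>0$, we also have
$$
\int_{\mathbb R}(1-\Psi)^\alpha\,\Psi^{cn}\,dv\le n^{-\alpha+o(1)}. \tag{15}
$$
Indeed, for every $0<\alpha'<\alpha$, the function $(1-\Psi)^{\alpha'}\Psi^{cn-1}$ is at most a constant times $n^{-\alpha'}$, and $(1-\Psi)^{\alpha-\alpha'}\Psi$ is integrable.

Let $Y_k(v)=\Phi(v-z_k)-\Psi(v)$ and $d=d_{ij}$. The variables $Y_k$ are independent and centred. The conditional distribution function of $M_{ij}$ is $\prod_k(\Psi+Y_k)$, where $k$ runs over the common neighbours. Hence
$$
\mathbb E[M_{ij}\mid z]-\mathbb EM_{ij}=-\int\Bigl(\prod_k(\Psi+Y_k)-\Psi^d\Bigr)dv .
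$$
Put $m=\mathbb EY_k^2$. Then $m\le(1-\Psi)^{4/3}$ by (14), and $\Psi^2+m=\mathbb E\,\Phi(v-Z)^2\le\Psi$. The terms in the expansion of the product are orthogonal. The sum of those of degree at least two has second moment
$$
\sum_{r\ge2}\binom dr m^r\Psi^{2(d-r)}\le d^2m^2(\Psi^2+m)^{d-2}\le d^2(1-\Psi)^{8/3}\Psi^{d-2}.
$$
By Minkowski's inequality and (15), its integral has a root mean square of at most $n^{-1/3+o(1)}$. The linear terms give $\sum_k\bigl(q_d(z_k)-\mathbb Eq_d(Z)\bigr)$, where
$$
q_d(z)=\int\Psi(v)^{d-1}\,\bar\Phi(v-z)\,dv .
$$
The same calculation applies to $M_{ji}$ with $-z_k$ in place of $z_k$. The constants cancel, so
$$
\xi_i=\sum_{k\in N_i\setminus\{i\}}\frac{H_k(z_k)-H_k(-z_k)}2+O_{\mathbb P}(n^{-1/4}),\qquad H_k=\frac1n\sum_{j\in N_k\setminus N_i}q_{d_{ij}}. \tag{16}
$$
The summands are independent and centred. Since $q_d$ decreases in $d$, every $H_k$ lies between two functions of the form $(p(1-p)+o(1))q_d$ with $d\sim p^2n$.

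III. *The variance.* Let $X$ and $X'$ be jointly standard normal with correlation $1/2$. Then
$$
\mathbb Eq_d(Z)^2=2\iint\Phi(v)^{d-1}\Phi(v')^{d-1}\,\mathbb P(X>v,X'>v')\,dv\,dv' .
$$
Define $u$ by $d\,\bar\Phi(u)=1$, and substitute $v=u+y/u$ and $v'=u+y'/u$. The joint density is $\exp\bigl(-\tfrac23(v^2-vv'+v'^2)\bigr)/(\pi\sqrt3)$. Expanding the exponent shows that the probability is at most
$$
\frac9{4\pi\sqrt3\,u^2}\exp\Bigl(-\frac23(u^2+y+y')\Bigr),
$$
and that it is asymptotic to this expression for fixed $y,y'$.

The functions $\Phi(u+y/u)^{d-1}$ converge to $\exp(-\exp(-y))$. They are log-concave, so their values at $-2$ and $-1$ show that they are uniformly $O(\exp y)$ for $y<0$. Dominated convergence applies, and each of the two integrals yields a factor $\Gamma(2/3)$. Using $\exp(-u^2/2)\sim\sqrt{2\pi}\,u/d$ and $u^2\sim2L$, we obtain
$$
\mathbb Eq_d(Z)^2\sim\frac{3\sqrt3\,\Gamma(2/3)^2}{2\pi u^4}\exp(-2u^2/3)\sim2\kappa\,(dL)^{-4/3}.
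$$
As $H_k$ is positive and increasing, (15) gives
$$
0\le\mathbb E[H_k(Z)H_k(-Z)]\le(\mathbb EH_k(Z))^2\le n^{-2+o(1)}.
$$
Therefore, the variance of the sum in (16) is asymptotic to
$$
pn\cdot p^2(1-p)^2\kappa\,(p^2nL)^{-4/3}=\kappa\,p^{1/3}(1-p)^2\,n^{-1/3}L^{-4/3}.
$$

IV. *Lyapunov's condition.* By (14), (15) and Minkowski's inequality, $\|q_d(Z)\|_{5/2}\le n^{-4/7+o(1)}$. Hence the absolute moments of order $5/2$ of the summands in (16) add up to at most $n^{-3/7+o(1)}$. The variance raised to the power $5/4$ is $n^{-5/12+o(1)}$. Since $3/7>5/12$, Lyapunov's central limit theorem applies. The remainder in (16) is negligible. ∎

## 7 Conclusions

We have determined, up to a constant factor, the best asymptotic accuracy of the lexicographically optimal completion for every density bounded away from one, assuming lognormal errors and row geometric mean weights. In this range, no graph brings the largest error below the order $\sigma\log\log n/\sqrt{\log n}$. At a fixed density, the error does not vanish at all. On balanced graphs of fixed density, logarithmic least squares reaches $O(\sigma\sqrt{\log n/n})$ with the same weighting method, so the loss arises in the completion step.

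Several questions remain open. Our lower bound does not cover densities that tend to one, comparisons that are chosen adaptively, or the eigenvector as the weighting method. The results also depend on the normal tails. Since Lemma 1 is deterministic, it can be used for other error distributions as well, including bounded ones. Finally, it would be useful to have a completion that keeps the ordinal guarantee of Csató (2024) and attains the accuracy of least squares.
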